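\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\act}{\mathbf{1}_{\rm act}}

\begin{document}

\title{Correlation transfer in integrate-and-fire neurons from the It\^o isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shared input correlates the spikes of uncoupled neurons. For two integrate-and-fire (IF) cells whose white noise inputs have a small correlation $c$, Shea-Brown, Josi\'c, de la Rocha and Doiron found the long-window spike correlation $\rho\approx c\sqrt{S_1S_2}$, where $S_i$ depends on cell $i$ alone. We prove this by applying the It\^o isometry twice, with no perturbation expansion. The error is at most $c^2$ for every $c\in[0,1]$. The proof covers stationary pairs with finite threshold and reset and a restoring drift at very negative voltages, including the leaky and quadratic models. For the leaky model, the same calculation gives the limits of $S$ for subthreshold input with weak noise and for strong input, and identifies the reported constant $0.918$ as $2/(\pi\ln2)$.
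\end{abstract}

\maketitle

Neurons that never interact can still fire together because their inputs overlap. Shea-Brown \emph{et al.}~\cite{SJRD}, building on Ref.~\cite{Rocha}, expressed the resulting correlation through the rate, gain and interspike variability of each cell, and found its limits at low and high rates. Their formula has since been used to compare neuron models~\cite{VL,BST} and to close moment equations for networks~\cite{Qi}. Its derivations~\cite{SJRD,Rocha,VL} are short but formal. They posit an expansion of the Fourier-transformed spike train in the common noise, and assume that the remainder stays small as the observation window grows. We know of no earlier bound on that remainder. Results beyond small $c$ include the identity $\rho=c$ for perfect integrators~\cite{VL} and numerical solutions for the joint voltage distribution~\cite{DR}. Closest to our approach, Abouzeid and Ermentrout~\cite{AE} computed $\rho$ for weakly noisy oscillators by approximating the elapsed phase with a stochastic integral.

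In this letter we use the fact that such a representation is \emph{exact} for IF cells at any noise level, provided phase is measured by the mean time left until the next spike. The It\^o isometry then extracts one factor of $c$ from $\rho$, and a second use of it extracts another from the error. No expansion, frequency-dependent susceptibility or joint voltage density is needed, and the asymptotics follow from three integrals that the proof has already produced. The ingredients are known. The phase is that of Schwabedal and Pikovsky~\cite{phase}, the passage to a martingale is the usual Poisson equation method~\cite{Gordin}, and the second step is the stochastic-integral proof of Gebelein's inequality~\cite{Gebelein}.

\emph{Model} -- With time in units of the membrane time constant, the voltages obey
\begin{equation}\label{model}
dV_i=[f_i(V_i)+\mu_i]\,dt+\sigma_i\,dW_i,\qquad i=1,2.
\end{equation}
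Here $\sigma_i>0$, and $W_1,W_2$ are jointly Gaussian standard Brownian motions with $\av{W_1(s)W_2(t)}=c\min(s,t)$, where $0\le c\le1$. A cell that reaches $V_T$ spikes, stays at $V_R<V_T$ for a time $\tau_r\ge0$, and then becomes \emph{active} again. These three constants are finite and may differ between the cells. We assume that $f_i$ is locally Lipschitz and
\begin{equation}\label{restore}
\liminf_{v\to-\infty}\,[f_i(v)+\mu_i]>0 .
\end{equation}
This holds for the leaky model $f(v)=-v$ and the quadratic model $f(v)=v^2$ at every $\mu$.

The state $X_i$ consists of the voltage and the remaining refractory time. As in Ref.~\cite{SJRD}, the pair is stationary, with its initial state independent of the later noise. (Such a regime exists. Take each cell's own stationary version on the whole time axis, and sample the two paths independently from their conditional laws given $W_1$ and $W_2$, respectively. The result is shift invariant, and the conditional law of $X_i(0)$ involves only past noise.)

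Let $N_i(t)$ count the spikes in $(0,t]$. Write $\nu_i$ for the firing rate and $CV_i$ for the coefficient of variation of the interspike interval. The output correlation is
\begin{equation}\label{rho}
\rho=\lim_{t\to\infty}\frac{\Cov(N_1(t),N_2(t))}{\sqrt{\Var N_1(t)\,\Var N_2(t)}} .
\end{equation}
If $C_{ij}$ are the spike correlation functions, then $\Cov(N_i,N_j)/t=\int_{-t}^t(1-|s|/t)\,C_{ij}(s)\,ds$. So Eq.~\eqref{rho} is the ratio of integrated correlation functions, or zero-frequency spectra, used in Ref.~\cite{SJRD}.

Besides basic stochastic calculus, we use two textbook facts. The first is the \emph{regeneration theorem}~\cite{Asmussen}. Suppose that a bounded right-continuous process $Y$ consists, after an almost surely finite delay, of i.i.d.\ cycles whose length is nonlattice with finite mean $m$. Then $\av{Y(t)}\to m^{-1}\av{\int_{\rm cycle}Y\,ds}$. The second is \emph{It\^o's representation}~\cite{JS}. Let $F$ be a square-integrable function of the increments of $W$ on an interval and of an independent variable $X$. Then $F=\av{F|X}+\int u\,dW$, where $u(s)$ depends only on $X$ and the increments before $s$.

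\emph{Martingale calculations} -- Our main result is that, under the assumptions above, the limit~\eqref{rho} exists and
\begin{equation}\label{main}
\boxed{\;\bigl|\rho-c\sqrt{S_1S_2}\bigr|\le c^2\sqrt{(1-S_1)(1-S_2)}\;}
\end{equation}
where
\begin{equation}\label{S}
S_i=\frac{\sigma_i^2\,(d\nu_i/d\mu_i)^2}{\nu_i\,CV_i^2}\in(0,1],\qquad \frac{d\nu_i}{d\mu_i}>0 .
\end{equation}
This is Eq.~(5) of Ref.~\cite{SJRD}, with an explicit bound in place of the formal error $O(c^{3/2})$.

We begin with one cell and drop its index. Let $U'=2(f+\mu)/\sigma^2$, and define
\begin{align}
G\varphi(v)&=\frac{2}{\sigma^2}\int_{-\infty}^v e^{U(w)-U(v)}\varphi(w)\,dw,\label{G}\\
I[\varphi]&=\int_{V_R}^{V_T}G\varphi,\quad h=G1,\quad H(v)=\int_v^{V_T}h .\nonumber
\end{align}
By Eq.~\eqref{restore}, $f+\mu\ge\delta>0$ on some half-line $(-\infty,v_0]$. There $e^{U}$ decays at least exponentially and $h\le1/\delta$. So $h$ is bounded on $(-\infty,V_T]$, as is $G\varphi$ for bounded continuous $\varphi$. The drift is also bounded below, so $V$ cannot reach $-\infty$ in finite time.

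Since $\frac12\sigma^2(G\varphi)'+(f+\mu)G\varphi=\varphi$, It\^o's formula gives, while the cell is active,
\begin{equation}\label{ito}
d\int_{V}^{V_T}G\varphi=-\varphi(V)\,dt-\sigma\,G\varphi(V)\,dW .
\end{equation}
Let $T$ be the time to threshold from a voltage $v$. Taking $\varphi=1$ and using $H\ge0$ shows that $\av{\min(t,T)}\le H(v)$ for all $t$. Hence $\av T<\infty$, and the stochastic integral in Eq.~\eqref{ito}, taken up to $T$, is square integrable with mean zero. For $v=V_R$ this gives $\av{\int_0^T\varphi(V)\,dt}=I[\varphi]$ and $T=I[1]-\sigma\int_0^Th(V)\,dW$. We recover the classical moments~\cite{Siegert}
\begin{equation}\label{moments}
1/\nu=\tau_r+I[1],\qquad CV^2=\nu^2\sigma^2I[h^2].
\end{equation}
Differentiating Eq.~\eqref{G} under the integral, which the exponential decay permits, and then using Fubini's theorem gives
\begin{equation}\label{dmu}
-\partial_\mu h(v)=\frac4{\sigma^4}\int_{-\infty}^v\!(v-w)e^{U(w)-U(v)}dw=Gh(v).
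\end{equation}
Thus $d\nu/d\mu=\nu^2I[h]>0$.

The cell regenerates at each spike. The cycle length is nonlattice because, by Girsanov's theorem, $T$ has no atoms, just as for Brownian motion. Write $\act$ for the indicator that the cell is active. From every initial state, the regeneration theorem gives
\begin{equation}\label{regen}
\av{\varphi(V(t))\,\act(t)}\to\nu I[\varphi].
\end{equation}
In the stationary state the two sides are therefore equal. By monotone convergence, this equality extends to all continuous $\varphi\ge0$.

Now introduce the bounded process
\[
Z=\sigma\nu\,h(V)\,\act .
\]
By Eqs.~\eqref{moments}--\eqref{regen}, its stationary moments are $\av Z=\sigma\,d\nu/d\mu$ and $\av{Z^2}=\nu\,CV^2$. Therefore
\begin{equation}\label{SZ}
S=\av Z^2/\av{Z^2},\qquad 1-S=\Var Z/\av{Z^2}.
\end{equation}

The same process drives the spike count. Let $A$ be $H(V)$ plus the remaining refractory time, so that $A$ is the mean time to the next spike. It follows Eq.~\eqref{ito} with $\varphi=1$ while the cell is active, falls at unit speed while the cell is refractory, and jumps from $0$ to $1/\nu$ at each spike. Adding these changes gives the exact identity
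\begin{equation}\label{count}
N(t)-\nu t=\int_0^tZ\,dW+\nu\,[A(t)-A(0)].
\end{equation}
Since $H$ grows at most linearly, $I[H^2]$ is finite, and hence so is the stationary moment $\av{A^2}$. The last term in Eq.~\eqref{count} is thus bounded in mean square.

We return to the pair. The It\^o isometry applied to Eq.~\eqref{count} gives $\Var N_i/t\to\av{Z_i^2}$ and $\Cov(N_1,N_2)/t\to c\av{Z_1Z_2}$. So, exactly,
\begin{equation}\label{exact}
\rho=\frac{c\,\av{Z_1Z_2}}{\sqrt{\av{Z_1^2}\av{Z_2^2}}}
=c\sqrt{S_1S_2}+\frac{c\,\Cov(Z_1,Z_2)}{\sqrt{\av{Z_1^2}\av{Z_2^2}}}.
\end{equation}
Because the cells are uncoupled, $Z_i(t)$ is a function of $X_i(0)$ and $W_i$ alone. It\^o's representation gives $Z_i(t)=B_i+\int_0^tu_i\,dW_i$, with $B_i=\av{Z_i(t)|X_i(0)}$ and $\int_0^t\av{u_i^2}\,ds\le\Var Z_i$. Both stochastic integrals have mean zero given the initial state of the pair. The isometry, used a second time, yields
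\[
\Cov(Z_1,Z_2)=\Cov(B_1,B_2)+c\int_0^t\av{u_1u_2}\,ds .
\]
The left side does not depend on $t$. As $t\to\infty$, the bounded variables $B_i$ tend to constants by Eq.~\eqref{regen}, so their covariance vanishes. The Cauchy--Schwarz inequality then gives
\[
|\Cov(Z_1,Z_2)|\le c\sqrt{\Var Z_1\,\Var Z_2}.
\]
With Eqs.~\eqref{SZ} and~\eqref{exact}, this proves Eq.~\eqref{main}. \hfill$\square$

\emph{Correlations at low and high firing rates} -- For identical cells, $\rho=cS+O(c^2)$. In terms of the integrals above,
\begin{equation}\label{SI}
S=\nu\,\frac{I[h]^2}{I[h^2]}=(1-\nu\tau_r)\,\frac{I[h]^2}{I[1]\,I[h^2]} .
\end{equation}
Cauchy--Schwarz gives $S\le1-\nu\tau_r$ for all the models considered, a bound of fluctuation--response type~\cite{FRI}.

We now take the leaky model, with $V_R$, $V_T$ and $\tau_r$ fixed. Put $L=V_T-V_R$, $\alpha=(V_T-\mu)/\sigma$ and $g(\alpha)=\alpha e^{-\alpha^2}/\sqrt\pi$. Let $g^{-1}$ be the inverse on the branch $\alpha>1/\sqrt2$, and set
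\[
\hat S(\nu)=\nu\,\bigl[\,2g^{-1}(\nu)-1/g^{-1}(\nu)\,\bigr]^2 .
\]
We prove the asymptotic results of Ref.~\cite{SJRD} in the following form, where $\sim$ means that the ratio tends to $1$.

{\it i}) Let $\sigma\to0$ with $\mu$ in a compact subset of $(-\infty,V_T)$. Then $\nu\sim g(\alpha)$, $CV\to1$, and
\begin{equation}\label{low}
S=\hat S(\nu)\,[1+O(\alpha^{-4})]\sim4\nu\ln(1/\nu).
\end{equation}
At fixed $\mu$ we also have $d\ln S/d\ln\nu\to1$, so $S$ increases with $\nu$ at small enough $\sigma$.

{\it ii}) If $\mu\to\infty$ at fixed $\sigma$, then $S\sim L/(\mu\tau_r+L)$. If $\sigma\to\infty$ on a ray $\mu=\beta\sigma$ with $\beta\ge0$, then
\begin{equation}\label{high}
S\sim\frac{K_1L}{K_2L+\sigma\tau_r}\sim\frac{K_1}{K_2}\,(1-\nu\tau_r),
\end{equation}
where $K_2=\sqrt\pi\,e^{\beta^2}\erfc\beta$ and
\[
K_1=\frac{(2-2\beta K_2)^2}{2\pi e^{\beta^2}\int_\beta^\infty e^{y^2}\erfc^2y\,dy}.
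\]

{\it iii}) As $\beta$ goes from $0$ to $\infty$, the ratio $K_1/K_2$ increases strictly from $2/(\pi\ln2)=0.918\ldots$ to $1$.

The substitution $x=(V-\mu)/\sigma$ leaves $Z$ unchanged. It produces a cell with $dx=-x\,dt+dW$, threshold $\alpha$ and reset $a=\alpha-L/\sigma$. From here on $G$, $h$ and $I[\varphi]=\int_a^\alpha G\varphi$ refer to this cell, so that
\begin{align}
G\varphi(x)&=2e^{x^2}\int_{-\infty}^xe^{-y^2}\varphi(y)\,dy\nonumber\\
&=2\int_0^\infty e^{2xs-s^2}\varphi(x-s)\,ds.\label{Gx}
\end{align}
The three integrands in Eq.~\eqref{SI} are $h=\sqrt\pi\,e^{x^2}\erfc(-x)$, then $Gh=h'=2xh+2$ by the integral in Eq.~\eqref{dmu}, and finally $k=G(h^2)$. All are positive, and all are bounded for $x\le0$.

For ({\it i}), let $D(x)=2\sqrt\pi\int_0^xe^{y^2}dy$. On $x\ge0$ we have $h(x)=D'(x)-h(-x)=D'(x)+O(1)$. Hence $e^{-x^2}h^2=2\sqrt\pi D'+O(1)$, and
\[
k=(D^2)'+O\bigl((1+x)e^{x^2}\bigr).
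\]
The reset is $a=\kappa\alpha$, where $\kappa=1-L/(V_T-\mu)$ is bounded and stays below a constant less than $1$. The upper endpoint therefore dominates each integral. Up to relative errors exponentially small in $\alpha^2$,
\[
1/\nu\simeq D(\alpha),\quad I[h]\simeq D'(\alpha),\quad I[h^2]\simeq D(\alpha)^2 .
\]
So $CV\simeq1$ and $S\simeq\nu\,(D'/D)^2$. Integration by parts gives
\[
D(\alpha)=\frac1{g(\alpha)}\Bigl[1+\frac1{2\alpha^2}+O(\alpha^{-4})\Bigr],
\]
whence $D'/D=2\alpha-1/\alpha+O(\alpha^{-3})$ and $\nu=g(\alpha)[1+O(\alpha^{-2})]$. Since $(\ln g)'\sim-2\alpha$, it follows that $g^{-1}(\nu)=\alpha+O(\alpha^{-3})$. Together with $\alpha^2\sim\ln(1/\nu)$, this proves Eq.~\eqref{low}.

At fixed $\mu$ we have $dI[\varphi]/d\alpha=G\varphi(\alpha)-\kappa\,G\varphi(\kappa\alpha)$. By the same estimates, the logarithmic derivatives of $1/\nu$, $I[h]$ and $I[h^2]$ are asymptotic to $2\alpha$, $2\alpha$ and $4\alpha$. Those of $S$ and $\nu$ are then both asymptotic to $-2\alpha$, which completes ({\it i}).

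For ({\it ii}), first follow a ray. The interval $[a,\alpha]$ has length $L/\sigma$ and shrinks to the point $-\beta$, so $I[h^j]\sim(L/\sigma)\,G(h^j)(-\beta)$ for $j=0,1,2$. As $K_2=h(-\beta)$ and $K_1=h'(-\beta)^2/k(-\beta)$, Eq.~\eqref{SI} becomes Eq.~\eqref{high}.

Next substitute $s=u/(2|x|)$ in Eq.~\eqref{Gx}. Dominated convergence gives, first for $j=0$ and then for $j=1,2$,
\begin{equation}\label{tail}
G(h^j)(x)\sim|x|^{-j-1}\qquad(x\to-\infty).
\end{equation}
For $\mu\to\infty$ at fixed $\sigma$, this gives $I[h^j]\sim(L/\sigma)(\sigma/\mu)^{j+1}$. Hence $S\sim\nu I[1]\sim L/(\mu\tau_r+L)$.

For ({\it iii}), write $K_1/K_2=R(-\beta)$, where
\[
R=\frac{h'^2}{hk}=\frac{P_1^2}{P_0P_2},\qquad P_j(x)=\int_{-\infty}^xe^{-y^2}h^j\,dy .
\]
Equation~\eqref{tail} gives $R(-\infty)=1$. For $y\ge0$, polar coordinates give the known formula $\erfc^2y=\frac4\pi\int_0^{\pi/4}e^{-y^2/\sin^2\theta}d\theta$~\cite{SD}. Integrating over $y$ first, we find
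\[
k(0)=4\sqrt\pi\int_0^{\pi/4}\tan\theta\,d\theta=2\sqrt\pi\ln2 .
\]
Since $h(0)=\sqrt\pi$ and $h'(0)=2$, we obtain $R(0)=2/(\pi\ln2)$.

It remains to show that $R$ decreases. Put $r=P_1/(hP_0)=h'/h^2$, which lies in $(0,1)$ because $h$ increases. We claim that $r'<0$. This is Sampford's inequality~\cite{Sampford}, and it can be checked directly. Write $-h^3r'=2h'^2-hh''$ as a symmetric double integral over $s,s'>0$ using Eq.~\eqref{Gx}. With $p=s+s'$ and $z=s-s'$, it equals
\[
2\int_0^\infty e^{2xp-p^2/2}\int_{-p}^p(p^2-3z^2)\,e^{-z^2/2}\,dz\,dp .
\]
By parts, the inner integral is $\int_{-p}^pz^2(p^2-z^2)e^{-z^2/2}dz>0$, as claimed.

Thus $\psi=2r-r^2$ decreases strictly. Direct differentiation gives $(P_1^2/P_0)'=\psi P_2'$, and $P_1^2/P_0\le P_2$ vanishes at $-\infty$. So $R(x)$ is a weighted average of $\psi$ over $(-\infty,x)$, and exceeds $\psi(x)$. Therefore $R'=(\psi-R)P_2'/P_2<0$, which proves ({\it iii}). \hfill$\square$

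To sum up, the rate alone determines $S$ asymptotically in regime ({\it i}), while in regime ({\it ii}) the limit of $S/(1-\nu\tau_r)$ lies in $[2/(\pi\ln2),1]$. If $\tau_r>0$ and $V_T>0$, the positive continuous function $S$ vanishes at both ends of each ray. It therefore attains a maximum there, which gives the optimal rate of Ref.~\cite{SJRD}. The restriction on $\mu$ in ({\it i}) is needed. For $\mu=V_T$ and $\sigma\to0$, Eq.~\eqref{tail} shows that $I[1]$ diverges while $I[h]$ and $I[h^2]$ converge, so $\nu\to0$ with $S/\nu$ bounded.

\emph{Heterogeneous pairs} -- Equation~\eqref{main} already allows unequal cells, and gives $\lim_{c\to0}\rho/c=\sqrt{S_1S_2}$. Let two leaky cells both approach the limit in ({\it i}), and put $\ell_i=\ln(1/\nu_i)$. By Eq.~\eqref{low},
\begin{equation}
\frac{\sqrt{S_1S_2}}{\hat S(\sqrt{\nu_1\nu_2})}\sim\frac{2\sqrt{\ell_1\ell_2}}{\ell_1+\ell_2}.
\end{equation}
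The geometric mean law of Ref.~\cite{SJRD} is thus asymptotically exact if and only if $\ell_1/\ell_2\to1$. This includes every fixed ratio $\nu_1/\nu_2$. The approximate collapse of the curves at intermediate rates, and its counterparts for quadratic and cortical cells, are numerical and experimental findings of Ref.~\cite{SJRD}, about which we make no claim.

Reference~\cite{SJRD} also notes that its formula extends to other renewal models. If a susceptibility is assumed to exist, as it is there, the two uses of the isometry suffice on their own. Precisely, let $N_i(t)$ be a square-integrable function of the two-sided noise $W_i$ and of independent private randomness, with $\Var N_i/t\to\nu_iCV_i^2>0$. Suppose that adding a smooth, compactly supported current $\epsilon\varphi$ changes $\av{N_i(t)}$ by $\epsilon\int_0^t\chi_i*\varphi+o(\epsilon)$, where $\chi_i$ is integrable and $\int\chi_i=d\nu_i/d\mu_i$.

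Apply It\^o's representation to $N_i(t)$, with integrand $u_i$, and then to each $u_i(s)$. The conditional means depend only on private randomness and are independent. As before,
\[
\Bigl|\Cov(N_1,N_2)-c\!\int\!\av{u_1}\av{u_2}\,ds\Bigr|\le c^2\sqrt{\Var N_1\Var N_2}.
\]
By the Cameron--Martin formula, the first-order response to $\varphi$ is $\av{N_i\int\varphi\,dW_i}/\sigma_i=\int\varphi\,\av{u_i}\,ds/\sigma_i$. Hence $\av{u_i(s)}=\sigma_i\int_0^t\chi_i(s'-s)\,ds'$, and $t^{-1}\int\av{u_1}\av{u_2}\,ds$ equals
\[
\sigma_1\sigma_2\iint\chi_1(p)\chi_2(q)\,\bigl(1-|p-q|/t\bigr)_+\,dp\,dq .
\]
This tends to $\sigma_1\sigma_2\int\chi_1\int\chi_2$ by dominated convergence. So for these models too, every limit point of the ratio in Eq.~\eqref{rho} lies within $c^2$ of $c\sigma_1\sigma_2(d\nu_1/d\mu_1)(d\nu_2/d\mu_2)/(CV_1CV_2\sqrt{\nu_1\nu_2})$.

\end{document}
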